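# Tight Sim-to-real Gaps for Low-Rank Simulator Classes with Partial Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust adversarial training transfers a policy from a class of linear quadratic Gaussian (LQG) simulators to the real system with a gap of order $\sqrt H$ over $H$ steps. We determine how this gap depends on the class when the system matrices are affine in $k$ control parameters. With $m$ inputs, $n$ states, $p$ outputs and closed-loop contraction rate $\gamma$, the worst-case gap at long horizons is $\sqrt{\omega H}$, up to factors $\mathrm{poly}(k)$ and $\sqrt{\log H}$, where
$$\omega=\max_{j\ge0}\ \gamma^{2j}\min\Big\{m,\ n,\ p\tbinom{j+k}{k}\Big\}.$$
The gap therefore has a bound that is free of $m$ and $n$, but each control parameter multiplies this bound by $(1-\gamma^2)^{-1/2}$, and this base is exact. With one sensor, the worst-case gap is $H^{1/2+o(1)}$ if and only if $k=o(\log H)$. It is $H^{1-o(1)}$ if and only if $k/\log H\to\infty$.

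## 1 Introduction

A simulator may have many states and actuators but only a few uncertain quantities, such as friction or damping coefficients. One hopes that the cost of transfer to the real world is governed by the number of these *control parameters*.

Hu, Zhong, Jin and Wang (2022) study this cost for LQG systems. They bound the sim-to-real gap of robust adversarial training by $\tilde O(\sqrt{\delta_{\mathscr E}H})$, where $\delta_{\mathscr E}$ measures the complexity of the simulator class $\mathscr E$. For *low-rank* classes, which consist of linear combinations of $k$ base simulators, their Appendices G.2 and G.3 give the gaps
$$\tilde O\big(p(m+p)(n+p)\sqrt{kH}\big)\qquad\text{and}\qquad \tilde O\big((n+p)\,k^{5/2}\log^k(H)\sqrt H\big).\tag{1}$$
The second bound requires $C=I$ and real data to fix the Kalman gain. Their lower bound is $\Omega(\sqrt H)$, with no dependence on the class. This leaves a basic question open.

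> *Which factors in (1) are necessary, and what does one control parameter cost?*

We answer it with three results.

- **An upper bound.** At long horizons the gap is $O(k^{5/2}\sqrt{\omega H\log H})$. Since $\omega\le\min\{m,n\}$, this lowers the dimension dependence in (1) to a square root. It also removes the factor $\log^kH$ and the need for real data. Since $\omega=O(p(1-\gamma^2)^{-k})$, the bound stays finite as $m,n\to\infty$.
- **A matching lower bound.** Some class forces a gap of $\Omega(\sqrt{\omega H/k})$ on every policy. Its members satisfy all the assumptions of Hu et al. with fixed constants. Any guarantee that is free of $m$ and $n$ must therefore be exponential in $k$.
- **A threshold at $k\asymp\log H$.** Above it, the worst-case gap with one sensor is $H^{1-\Theta(1/\log(k/\log H))}$. Thus $\log^2H$ parameters can already force an almost linear gap.

Both bounds come from one balance. The response to an input after $j$ steps is a polynomial of degree $j+1$ in the parameters, so it can range over roughly $p\binom{j+k}{k}$ input directions. The value of that response for control decays like $\gamma^{2j}$. The worst delay sets the gap.

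### 1.1 Related Work

**Structured adaptive control.** With the state observed, Lee, Rantzer and Matni (2024) and Muehlebach, He and Jordan (2025) obtain regret with leading term $\tilde O(\sqrt{kmH})$ for $k$ unknown parameters. Liu (2026) determines the growth rate in $H$ for each fixed affine LQG family. The constants there depend on the family, and our subject is how large they can be. Perdomo et al. (2021) remove the state dimension from state-feedback bounds. They show that the input dimension cannot be removed for unstructured classes.

**Lower bounds.** Simchowitz and Foster (2020) and Ziemann and Sandberg (2022) prove $\sqrt H$ lower bounds, the latter also under partial observation. Tsiamis et al. (2022) obtain regret exponential in $n$ from poorly conditioned systems. Our bound is exponential in the number of unknown parameters, while all norms and stability margins stay fixed.

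**Techniques.** We write controllers in terms of the uncontrolled output, as in the Youla parametrization and Simchowitz, Singh and Hazan (2020). Quadratic error bounds for certainty equivalence go back to Mania, Tu and Recht (2019). Tensor powers are used to hide a direction in the polynomial bandits of Huang et al. (2021). Bounding information by input energy is standard in adaptive sensing (Arias-Castro, Candès and Davenport, 2013).

## 2 Preliminaries

### 2.1 Finite-horizon Linear Quadratic Gaussian

A system $\Theta=(A,B,C)$ evolves as
$$x_{h+1}=Ax_h+Bu_h+w_h,\qquad y_h=Cx_h+z_h,$$
with $x_h\in\mathbb R^n$, $u_h\in\mathbb R^m$ and $y_h\in\mathbb R^p$. The vectors $x_0,w_h,z_h$ are independent standard Gaussians. A policy $\pi$ chooses $u_h$ from $y_0,\dots,y_h$ and an independent random seed. Its cost is
$$V^\pi(\Theta)=\mathbb E\sum_{h=0}^H\big(y_h^\top Qy_h+u_h^\top Ru_h\big),$$
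and $V^\star(\Theta)=\inf_\pi V^\pi(\Theta)$. The Riccati matrix $P$ and the optimal stationary gain $K$ satisfy
$$P=C^\top QC+A^\top P(A-BK),\qquad K=(R+B^\top PB)^{-1}B^\top PA.$$

### 2.2 Sim-to-real Transfer and Robust Adversarial Training

The real system $\Theta^\star$ is an unknown member of a known class $\mathscr E$. Robust adversarial training minimizes the largest excess cost over the class. Its worst-case sim-to-real gap is therefore
$$\mathrm{Gap}(\mathscr E)=\inf_\pi\sup_{\Theta\in\mathscr E}\big[V^\pi(\Theta)-V^\star(\Theta)\big].$$

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Signals are stacked over times $0,\dots,H$, and single-step matrices such as $Q$ act blockwise. The operation $[Z]_+$ keeps the blocks of $Z$ on and below the diagonal, and $Z$ is *causal* if $Z=[Z]_+$. A causal matrix with $\|Z_{h+i,h}\|\le a_i$ for all $h$ has $\|Z\|\le\sum_ia_i$. The positive constants $c,c',c_0,c_1,\dots$, and those hidden in $\lesssim$, depend only on the numbers $\kappa,\rho,\gamma$ below.

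## 3 Main Results

Fix $\kappa\ge2$ and $0<\gamma\le\rho<1$.

**Assumption 1 (Low rank).** $\mathscr E=\{\Theta_0+\sum_{i=1}^kt_i\Theta_i:\ t\in\mathcal T\}$ for some $\mathcal T\subseteq\mathbb R^k$, where $k\ge1$.

The classes of Hu et al. are the case $\Theta_0=0$. Conversely, each class above is one of theirs with $k+1$ base simulators.

**Assumption 2 (Stability).** We have $\kappa^{-1}I\preceq Q,R\preceq\kappa I$, and every $\Theta\in\mathscr E$ satisfies
$$\|B\|,\|C\|\le\kappa,\qquad\|A^j\|\le\kappa\rho^j\quad(j\ge0),\qquad\|A-BK\|\le\gamma.$$

These are the stability and contraction conditions of Hu et al., with constants uniform over the class. Our $\gamma$ is their $\gamma_1$. We do not require controllability or observability.

Let $\mathfrak G_H(k,m,n,p)$ be the supremum of $\mathrm{Gap}(\mathscr E)$ over all problems satisfying both assumptions with at most $m$ inputs, $n$ states and $p$ outputs. The value $m=n=\infty$ means that these two dimensions are unrestricted. Define
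$$\omega_j=\gamma^{2j}\min\Big\{m,\ n,\ p\tbinom{j+k}{k}\Big\},\qquad\omega=\max_{j\ge0}\omega_j.$$

**Theorem 1 (Upper Bound).** For every $H\ge1$,
$$\mathfrak G_H(k,m,n,p)\lesssim k^{5/2}\sqrt{\omega H\log(2pH)}+k^5\omega\log(2pH)+p.$$

The next proposition describes the size of $\omega$.

**Proposition 1.** The maximum defining $\omega$ is attained at some $j^\star\lesssim k$. Moreover, $\sum_jj^2\omega_j\lesssim k^3\omega$ and $\omega\lesssim p(1-\gamma^2)^{-k}$. If $m=n=\infty$, then $\omega\gtrsim p(1-\gamma^2)^{-k}/k$.

**Theorem 2 (Lower Bound).** There is a constant $c$ such that, for $n\ge2$ and $H\ge e^{ck}$,
$$\mathfrak G_H(k,m,n,p)\gtrsim\sqrt{\omega H/k}.$$
The bound is witnessed by a finite class with $Q=R=I$. Every member satisfies Assumptions 1–3 of Hu et al., with constants depending only on $\gamma$.

Together, the two theorems identify the cost of a control parameter.

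**Corollary 3.** There is a constant $c$ such that, for $n\ge2$ and $H\ge p^2e^{ck}$,
$$k^{-1/2}\lesssim\frac{\mathfrak G_H(k,m,n,p)}{\sqrt{\omega H}}\lesssim k^{5/2}\sqrt{\log H},$$
$$k^{-1}\lesssim\frac{\mathfrak G_H(k,\infty,\infty,p)}{(1-\gamma^2)^{-k/2}\sqrt{pH}}\lesssim k^{5/2}\sqrt{\log H}.$$

The hard class depends on $H$, as is usual for minimax bounds. In the second display its dimensions are exponential in $k$, which Theorem 1 shows to be necessary. The last theorem covers larger $k$.

**Theorem 4 (Many Parameters).** There are constants $c,c'$ such that, whenever $H\ge2$ and $L=\log(k/\log H)\ge6$,
$$H^{1-c/L}\lesssim\mathfrak G_H(k,\infty,\infty,1)\lesssim H^{1-c'/L}.$$

Since $\mathfrak G_H$ is nondecreasing in $k$, Corollary 3 and Theorem 4 give the two equivalences in the abstract. Appendix D derives the results of this section from those of the next.

## 4 Analysis

Replacing $u$ by $R^{1/2}u$ preserves both assumptions up to a change of $\kappa$. We therefore take $R=I$.

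### 4.1 The Reduction

Let $v$ be the output under zero input. Then $y=v+Gu$, where $G$ has the block $G_j=CA^{j-1}B$ on its $j$-th subdiagonal for $j\ge1$ and is zero elsewhere. Write $\Sigma=\mathrm{Cov}(v)=WW^\top$ for the Cholesky factorization, so that $\nu=W^{-1}v$ is standard Gaussian. We have $\Sigma\succeq I$ and $\|\Sigma\|,\|G\|\lesssim1$.

Let $X$ minimize $\|Q^{1/2}(W+GX)\|_F^2+\|X\|_F^2$ over causal matrices. Put $Y=W+GX$ and $M=XW^{-1}$. The minimizer is unique, is continuous in $\Theta$, and satisfies
$$X=-[G^\top QY]_+.\tag{2}$$

**Lemma 5 (Reduction).** Under Assumption 2, every policy satisfies
$$\mathbb E\|u-X\nu\|^2\le V^\pi(\Theta)-V^\star(\Theta)\lesssim\mathbb E\|u-X\nu\|^2.$$
Moreover, $\|X_{h+j,h}\|+\|Y_{h+j,h}\|\lesssim\gamma^j$ for all $h$ and $j\ge0$.

The proof is in Appendix A.

### 4.2 The Exploration Algorithm

To bound $\mathrm{Gap}(\mathscr E)$ from above, it suffices to exhibit one good policy. Let $\Pi_j$ be the orthogonal projector onto the span of the ranges of $G_j(\Theta)^\top$, $\Theta\in\mathscr E$. For $d\in\{1,2,\dots,\infty\}$, set
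$$\Gamma=\sum_{j=1}^dj^2\gamma^{2j}\Pi_j,\qquad r=\min\{m,n,p\},\qquad D=r+\operatorname{tr}\Gamma,\qquad\beta=k\log(2pH).$$
The covariance $\Gamma$ gives little power to directions that act only after a long delay. Let $\mathscr N\subseteq\mathscr E$ be a maximal $(2pH)^{-1}$-separated set in the norm $\max\{\|A\|,\|B\|,\|C\|\}$.

> **Algorithm 1 (Delay-weighted exploration)**
>
> 1. Set $\tau=\lceil\sqrt{\beta H/D}+c_1\beta\rceil$. If $\tau>H$ or $\gamma^d>c_0$, play zero throughout.
> 2. For $h<\tau$, play $u_h=\Gamma^{1/2}\xi_h$ with independent standard Gaussian $\xi_h$.
> 3. Let $Z=(\xi_0,\dots,\xi_{\tau-1},y_0,\dots,y_{\tau-1})$, and let $\Omega_\Theta$ be its covariance under $\Theta$. Choose $\hat\Theta\in\arg\min_{\Theta\in\mathscr N}\|ZZ^\top-\Omega_\Theta\|_F$.
> 4. For $h\ge\tau$, play block $h$ of $\hat M(y-\hat Gu)$, where hats refer to $\hat\Theta$. If this block has squared norm above $c_2(p+D)H$, play zero instead, at this and all later steps.

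### 4.3 Gap Bound of the Algorithm

**Theorem 6.** Under Assumptions 1 and 2, for suitable $c_0,c_1,c_2$, the excess cost of Algorithm 1 on every $\Theta^\star\in\mathscr E$ is
$$\lesssim\sqrt{\beta DH}+\beta D+p+rH\gamma^{2d}.$$

The proof is in Appendix B. To apply the theorem, note that $G_j^\top$ is a polynomial of degree at most $j+1$ in $t$, whose coefficients have $p$ columns. Its range also lies in the sum of the ranges of $B_0^\top,\dots,B_k^\top$, where $\Theta_i=(A_i,B_i,C_i)$. Hence
$$\operatorname{tr}\Pi_j\le\min\Big\{m,\ (k+1)n,\ p\tbinom{j+1+k}{k}\Big\}.\tag{3}$$
If all simulators share the same $A$, the degree is at most two and $D\lesssim pk^2$. The exponential cost thus requires parameters that enter $A$.

### 4.4 Construction of the Hard Simulator Class

Fix a depth $d\ge0$, with $d=0$ if $k=1$. The control parameters are $t=(\sigma,s)$, where $\sigma\in\{0,1\}$ and $s$ is a unit vector in $\mathbb R^{k-1}$. The vector $s$ is unused when $d=0$.

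Let $\mathbb S_j$ be the space of symmetric tensors of order $j$ over $\mathbb R^{k-1}$, with $\mathbb S_0=\mathbb R$. Let $\iota_s:\mathbb S_j\to\mathbb S_{j-1}$ contract one index against $s$. This map is linear in $s$ and has norm at most one. With $s$ uniform on the sphere, define
$$N=\dim\mathbb S_d=\tbinom{d+k-2}{d},\qquad\Lambda=\mathbb E\big[s^{\otimes d}(s^{\otimes d})^\top\big],\qquad g(s)=(N\Lambda)^{-1/2}s^{\otimes d}.$$
All three equal $1$ when $d=0$. Put $a=\gamma\frac{d+1}{d+2}$ and $b=\gamma/4$.

The state consists of a scalar disturbance $\zeta$ and layers $x^{(j)}\in\mathbb S_j$ for $0\le j\le d$. The input lies in $\mathbb S_d$. Omitting the noises, the system is
$$\begin{aligned}\zeta_{h+1}&=a\zeta_h,&x^{(j-1)}_{h+1}&=b\,\iota_sx^{(j)}_h\quad(1\le j\le d),\\ y_h&=\zeta_h+x_h^{(0)},&x^{(d)}_{h+1}&=\sigma\epsilon\,b^{-d}(N\Lambda)^{-1/2}u_h.\end{aligned}\tag{4}$$
It is affine in $t$, and its only nonzero response is $G_{d+1}=\sigma\epsilon\,g(s)^\top$.

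The uncontrolled output turns out to have the same law for all $t$. A policy must therefore spend energy of order $N/\epsilon^2$ to find the direction $g(s)$, or forgo a saving of order $\epsilon^2\gamma^{2d}H$. Appendix C makes this precise.

**Theorem 7.** There is a constant $c_4$ with the following property. For $p\ge1$ and $H\ge\max\{1,2d\}$, some finite class with $p$ outputs, $pN$ inputs, $p\big(1+\binom{d+k-1}{d}\big)$ states and $Q=R=I$ has
$$\mathrm{Gap}(\mathscr E)\gtrsim\min\big\{\gamma^d\sqrt{pNH},\ c_4^{\,d}\,pH\big\}.$$
The class satisfies our two assumptions, and each member satisfies Assumptions 1–3 of Hu et al.

## 5 Conclusion

We have determined the long-horizon sim-to-real gap of low-rank LQG classes up to a factor $k^3\sqrt{\log H}$. Low rank removes the dependence on the numbers of states and actuators, at a cost of $(1-\gamma^2)^{-1/2}$ per parameter. We have not determined the best power of $k$, or whether $\sqrt{\log H}$ can be removed uniformly over classes. Algorithm 1 searches a net of size $(2pH)^{O(k)}$, and we make no claim of computational efficiency.

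## A Proof of Lemma 5

We may assume $\mathbb E\|u\|^2<\infty$, since otherwise all terms of the first claim are infinite. By induction, $u_h$ is a function of the seed and $\nu_0,\dots,\nu_h$. By (2), the matrix $X+G^\top QY$ is strictly block upper triangular, so
$$\mathbb E\big\langle u-X\nu,\ (X+G^\top QY)\nu\big\rangle=0.$$
Expanding the cost around $X\nu$ gives
$$V^\pi=\|Q^{1/2}Y\|_F^2+\|X\|_F^2+\mathbb E\big[(u-X\nu)^\top(I+G^\top QG)(u-X\nu)\big].$$
The policy $u=M(y-Gu)$ realizes $u=X\nu$. This proves the first claim.

For the second, let $x^\circ$ be the state under zero input. For $j\ge1$,
$$W_{h+j,h}=\mathbb E[v_{h+j}\nu_h^\top]=CA^j\,\mathbb E[x_h^\circ\nu_h^\top].$$
Fix a unit vector $\theta\in\mathbb R^p$. Put $\chi_0=\mathbb E[x^\circ_h\nu_h^\top]\theta$ and $\ell=H-h$. Then $\|\chi_0\|\le\|\mathrm{Cov}(x_h^\circ)\|^{1/2}\lesssim1$.

The problem defining $X$ separates over columns. Hence the inputs $\mathsf u_j=X_{h+j,h}\theta$ minimize
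$$f(\mathsf u)=\sum_{j=0}^\ell\big(\|Q^{1/2}C\chi_j\|^2+\|\mathsf u_j\|^2\big),\qquad\chi_{j+1}=A\chi_j+B\mathsf u_j,$$
and $Y_{h+j,h}\theta=C\chi_j$ for $j\ge1$.

Comparison with zero input gives $\|P\|\lesssim1$, and so $\|K\|\lesssim1$. The feedback $\bar{\mathsf u}_j=-K\bar\chi_j$, started at $\chi_0$, minimizes $f+\chi_{\ell+1}^\top P\chi_{\ell+1}$ and has $\|\bar\chi_j\|\lesssim\gamma^j$. By open-loop stability, the map from inputs to states has norm $\lesssim1$. Thus $\|\nabla f(\bar{\mathsf u})\|\lesssim\gamma^{\ell+1}$.

Strong convexity of $f$ now gives $\|\mathsf u-\bar{\mathsf u}\|\lesssim\gamma^{\ell+1}$. It follows that $\|\mathsf u_j\|+\|\chi_j\|\lesssim\gamma^j$ for $j\le\ell$. Finally, $Y_{h,h}=W_{h,h}$ has norm $\lesssim1$. ∎

## B Proof of Theorem 6

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a standard Gaussian vector $\mathsf g$, a fixed symmetric matrix $S$ and $x>0$, with probability at least $1-2e^{-x}$,
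$$|\mathsf g^\top S\mathsf g-\operatorname{tr}S|\lesssim\|S\|_F\sqrt x+\|S\|x.\tag{5}$$
Taking $S=T^\top T$ gives $\|T\mathsf g\|^2\lesssim\|T\|_F^2+\|T\|^2x$.

In blocks, (2) reads
$$X_{h+i,h}=-\sum_{j\ge1}G_j^\top QY_{h+i+j,h}\qquad(i\ge0),\tag{6}$$
where blocks beyond time $H$ are zero. Since $\|G_j\|_F\lesssim\sqrt r\rho^j$, Lemma 5 yields
$$\|X_{h+i,h}\|_F\lesssim\sqrt r\,\gamma^i.\tag{7}$$
The zero policy therefore has excess cost $\lesssim rH$. This proves the theorem if $\gamma^d>c_0$. It also proves it if $\tau>H$, because then $rH\le D\tau$.

Assume from now on that $\tau\le H$ and $\gamma^d\le c_0$. Put
$$\varepsilon^2=\beta/\tau\le1/c_1,\qquad\bar\varepsilon=\varepsilon+\sqrt r\,\gamma^d.$$
Take $c_1$ large enough that $\tau\ge6$ and $p\rho^{\tau/3}\le1/H$. The constants in Lemmas 8 and 9 do not depend on the further choice of $c_0$ and $c_1$. Unmarked quantities refer to $\Theta^\star$, and $\Delta G=G-\hat G$, with the same convention for other matrices.

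### B.1 The Estimation Error

**Lemma 8.** There is a constant $c$ such that, with probability at least $1-H^{-4}$,
$$\|\Omega_{\hat\Theta}-\Omega_{\Theta^\star}\|_F^2\le c\beta.$$
Call a point $\hat\Theta\in\mathscr N$ *accurate* if it satisfies this inequality. Every accurate point satisfies
$$\sum_{i\ge1}\|\Delta G_i\Gamma^{1/2}\|_F^2\lesssim\varepsilon^2,\qquad\|\Delta W\|_F^2\lesssim H\varepsilon^2+p.\tag{8}$$

*Proof.* The class has diameter at most $2\kappa$ in an affine space of dimension at most $k$. A volume comparison gives $\log|\mathscr N|\lesssim\beta$.

Restrict $G$ and $\Sigma$ to the first $\tau$ steps and write $\tilde G=G\Gamma^{1/2}$. Since $\|\Gamma\|\lesssim1$,
$$\Omega_\Theta=\begin{pmatrix}I&\tilde G^\top\\\tilde G&\Sigma+\tilde G\tilde G^\top\end{pmatrix},\qquad\|\Omega_\Theta\|\lesssim1.$$
Let $\bar\Theta\in\mathscr N$ be nearest to $\Theta^\star$. Telescoping gives $\|A^j-\bar A^j\|\le\kappa^2j\rho^{j-1}/(2pH)$. Hence $\Omega_{\bar\Theta}-\Omega_{\Theta^\star}$ has operator norm $\lesssim1/(pH)$. Its rank is at most $2p\tau$, so its Frobenius norm is $\lesssim1$.

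Put $U=\Omega_{\hat\Theta}-\Omega_{\bar\Theta}$. Use the minimality of $\hat\Theta$, then (5) with a union bound over $\mathscr N$. With probability at least $1-H^{-4}$,
$$\|U\|_F^2\le2\langle ZZ^\top-\Omega_{\Theta^\star},U\rangle+2\langle\Omega_{\Theta^\star}-\Omega_{\bar\Theta},U\rangle\lesssim\sqrt\beta\,\|U\|_F+\beta.$$
This proves the first claim.

For an accurate point, the block form of $\Omega$ shows that $\|\Delta\tilde G\|_F^2+\|\Delta\Sigma\|_F^2\lesssim\beta$ on the first $\tau$ steps. Each lag $i\le\tau/2$ occurs there at least $\tau/2$ times. The larger lags contribute $\lesssim p\rho^\tau\lesssim\varepsilon^2$ to the sum in (8). This gives the first bound in (8).

Let $\Xi=\sum_{j\ge0}A^j(A^j)^\top$ and $S_i=CA^i\Xi C^\top+\mathbf 1\{i=0\}I$. Then
$$\|S_i\|\lesssim\rho^i,\qquad\|\Sigma_{h+i,h}-S_i\|\lesssim\rho^{i+2h}.$$
The blocks with $i\le\tau/3\le h<2\tau/3$ lie in the first $\tau$ steps. They give
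$$\sum_{i\ge0}\|\Delta S_i\|_F^2\lesssim\beta/\tau+p\rho^{2\tau/3}\lesssim\varepsilon^2.$$
On the full horizon we therefore have $\|\Delta\Sigma\|_F^2\lesssim H\varepsilon^2+p$.

Along the segment from $\hat\Sigma$ to $\Sigma$, the Cholesky factor $W_s$ satisfies $\|W_s\|\lesssim1$ and $\|W_s^{-1}\|\le1$. The lower triangular matrix $L_s=W_s^{-1}\dot W_s$ obeys $L_s+L_s^\top=W_s^{-1}\Delta\Sigma\,W_s^{-\top}$. Hence $\|L_s\|_F\le\|\Delta\Sigma\|_F$, and integration gives $\|\Delta W\|_F\lesssim\|\Delta\Sigma\|_F$. ∎

### B.2 The Controller Error

Let $J$ be the projector onto times $h\ge\tau$. The next lemma shows that accuracy in the $\Gamma$-weighted norm is enough for control.

**Lemma 9.** Every accurate $\hat\Theta$ satisfies
$$\|\Delta G\,J\hat M\|\lesssim(\varepsilon+\gamma^d)^{1/2},\qquad\|\Delta G\,J\hat M\|_F^2+\|M-\hat M\|_F^2\lesssim H\bar\varepsilon^2+p.$$

*Proof.* Let $a_j^2=\sum_i\|\Delta G_i\Pi_j\|_F^2$. Then $a_j\lesssim\sqrt r$, and (8) says that $\sum_{j\le d}j^2\gamma^{2j}a_j^2\lesssim\varepsilon^2$. By Cauchy–Schwarz,
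$$\sum_{j\le d}\gamma^ja_j\lesssim\varepsilon,\qquad\sum_{j\ge1}\gamma^ja_j\lesssim\bar\varepsilon.\tag{9}$$

Let $\hat X^{[j]}$ be the causal matrix formed by the $j$-th summand of (6) for $\hat\Theta$. Then $\hat X=\sum_j\Pi_j\hat X^{[j]}$, and Lemma 5 gives $\|\hat X^{[j]}\|\lesssim\gamma^j$. Consequently,
$$\|\Delta G\hat X\|_F\lesssim\sqrt H\sum_j\gamma^ja_j\lesssim\sqrt H\,\bar\varepsilon,$$
$$\|\Delta G\hat X\|\lesssim\sum_i\sum_j\gamma^j\|\Delta G_i\Pi_j\|\lesssim\sum_i\min\{\rho^i,\ \varepsilon+\gamma^d\}\lesssim(\varepsilon+\gamma^d)^{1/2}.$$
The same bounds hold for $\Delta G\,J\hat M$, because $J$ commutes with each $\Pi_j$ and $\|\hat W^{-1}\|\le1$.

Applying (2) to both systems gives
$$\big[(I+G^\top QG)(\hat X-X)\big]_+=\big[\Delta G^\top Q\hat Y+G^\top Q(\Delta W+\Delta G\hat X)\big]_+.$$
Taking the inner product with the causal matrix $\hat X-X$ yields
$$\|\hat X-X\|_F\lesssim\|[\Delta G^\top Q\hat Y]_+\|_F+\|\Delta W\|_F+\|\Delta G\hat X\|_F.$$
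Block $(h+i,h)$ of the first matrix on the right is $\sum_j\Delta G_j^\top Q\hat Y_{h+i+j,h}$. Since $\Delta G_j=\Delta G_j\Pi_j$, we have $\|\Delta G_j\|_F\le a_j$. By Lemma 5 and (9), this block has Frobenius norm $\lesssim\gamma^i\bar\varepsilon$.

Thus $\|\hat X-X\|_F^2\lesssim H\bar\varepsilon^2+p$. The identity $M-\hat M=(X-\hat X-\hat M\Delta W)W^{-1}$ finishes the proof. ∎

### B.3 Completing the Proof

Choose $c_1$ large and $c_0$ small so that $E=\Delta G\,J\hat M$ has norm at most $1/2$ for every accurate point. Let $u^0$ be the exploration input, extended by zeros. Without the cutoff in Step 4, the input solves $u=u^0+J\hat M(v+\Delta Gu)$. Hence
$$u-Mv=Tv+\big(I+J\hat M(I-E)^{-1}\Delta G\big)u^0,$$
where
$$T=J\hat M(I-E)^{-1}E+J(\hat M-M)-(I-J)M.$$
For every accurate point, Lemma 9 and (7) give $\|T\|\lesssim1$ and $\|T\|_F^2\lesssim H\bar\varepsilon^2+p+r\tau$.

The matrix $T$ is determined by the net point. Apply (5) with a union bound over all accurate points. Outside an event of probability $O(H^{-4})$, the selected point is accurate and
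$$\|Tv\|^2\lesssim\|T\|_F^2+\beta,\qquad\|u^0\|^2\lesssim\tau D,\qquad\|v\|^2\lesssim pH.$$
In this case $\|u\|^2\lesssim(p+D)H$, so the cutoff is inactive for large $c_2$. We obtain
$$\|u-X\nu\|^2\lesssim H\beta/\tau+rH\gamma^{2d}+p+\tau D.$$

The cutoff always ensures that the random variable $\|u-X\nu\|^2$ has $L^2$ norm $\lesssim(p+D)H^2$. By Cauchy–Schwarz, the exceptional event contributes $\lesssim p+D$ to its mean. Lemma 5 and the choice of $\tau$ prove the theorem. ∎

## C Proof of Theorem 7

### C.1 A Testing Lemma

**Lemma 10.** Let $Q=R=I$ and $\lambda>0$. Consider finitely many systems $\Theta^{(0)},\Theta^{(1)},\dots$ and a probability vector $(\mu_i)_{i\ge1}$. Suppose that
$$\Big\|\sum_{i\ge1}\mu_i(G^{(i)}-G^{(0)})^\top(G^{(i)}-G^{(0)})\Big\|<\frac1{100\lambda},\qquad\|X^{(0)}\|_F^2<\lambda,$$
and that, for all $i\ge1$,
$$\|\Sigma^{(i)}-\Sigma^{(0)}\|_F<\tfrac15,\qquad\|X^{(i)}\|_F^2>1000\lambda.$$
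Then every policy has excess cost above $\lambda$ on one of these systems.

*Proof.* Suppose that some policy has excess cost at most $\lambda$ on all of them. Let $\mathbb P_i$ be the law of the seed and the outputs under $\Theta^{(i)}$. Lemma 5 gives $\mathbb E_0\|u\|^2\le4\lambda$. Hence some $i\ge1$ has
$$\mathbb E_0\|(G^{(i)}-G^{(0)})u\|^2\le0.04.$$

Let $\mathbb P'$ be the law obtained from $y=v+G^{(i)}u$ with $v\sim\mathcal N(0,\Sigma^{(0)})$. Under both $\mathbb P_0$ and $\mathbb P'$, each block of $(W^{(0)})^{-1}y$ is Gaussian with identity covariance given the seed and the past. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P')=\tfrac12\mathbb E_0\big\|(W^{(0)})^{-1}(G^{(i)}-G^{(0)})u\big\|^2\le0.02.$$

Under $\mathbb P'$ and $\mathbb P_i$, the outputs are the same function of the seed and $v$. Put $U=\Sigma^{(i)}-\Sigma^{(0)}$. Data processing and the formula for the symmetrized divergence between Gaussians give
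$$\mathrm{KL}(\mathbb P'\|\mathbb P_i)\le\tfrac12\operatorname{tr}\big((\Sigma^{(0)})^{-1}U(\Sigma^{(i)})^{-1}U\big)\le\tfrac12\|U\|_F^2\le0.02.$$
By Pinsker's inequality, $\mathrm{TV}(\mathbb P_0,\mathbb P_i)\le0.2$.

Markov's inequality gives $\mathbb P_0(\|u\|\le5\sqrt\lambda)\ge0.84$ and $\mathbb P_i(\|u-X^{(i)}\nu\|>2\sqrt\lambda)\le0.25$. Therefore
$$\mathbb P_i\big(\|X^{(i)}\nu\|^2\le49\lambda\big)\ge0.84-0.2-0.25=0.39.$$

On the other hand, for $x>0$ and any matrix $X$,
$$\mathbb Ee^{-x\|X\nu\|^2}=\det(I+2xX^\top X)^{-1/2}\le(1+2x\|X\|_F^2)^{-1/2}.$$
Markov's inequality with $x=1/(98\lambda)$ bounds the same probability by $\sqrt{49e/1000}<0.37$. This is a contradiction. ∎

### C.2 The Tensor Directions

**Lemma 11.** We have $N\Lambda\succeq2^{-d}I$ and $\mathbb E[g(s)g(s)^\top]=I/N$. Moreover, $\|g(s)\|=1$ for every unit vector $s$.

*Proof.* The case $d=0$ is trivial. Let $\theta\in\mathbb S_d$, let $\mathsf g$ be standard Gaussian in $\mathbb R^{k-1}$, and write $\langle\theta,\mathsf g^{\otimes d}\rangle=\sum_{|\alpha|=d}q_\alpha\mathsf g^\alpha$. The component of degree $d$ in its Hermite expansion is $\sum q_\alpha\mathrm{He}_\alpha(\mathsf g)$. This component has second moment $\sum\alpha!\,q_\alpha^2=d!\|\theta\|^2$. Hence
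$$d!\|\theta\|^2\le\mathbb E\langle\theta,\mathsf g^{\otimes d}\rangle^2=\theta^\top\Lambda\theta\prod_{i=0}^{d-1}(k-1+2i)\le2^d\,d!\,N\,\theta^\top\Lambda\theta.$$
This is the first claim, and the second follows from the definition of $g$.

The matrix $\Lambda$ commutes with $O^{\otimes d}$ for every orthogonal $O$. Thus $\|g(s)\|$ is constant on the sphere, and its square equals $\operatorname{tr}(I/N)=1$. ∎

By Carathéodory's theorem, $I/N=\sum_{i\ge1}\mu_ig(s_i)g(s_i)^\top$ is a finite convex combination. Let $\Theta^{(i)}$ be the system (4) with $t=(1,s_i)$, and let $\Theta^{(0)}$ have $t=(0,s_1)$.

Lemma 11 gives $\|B\|\le\epsilon(\sqrt2/b)^d$. Take $\epsilon\le c_3^{d+1}$ for a small constant $c_3<1$. Then all these systems satisfy
$$A=\operatorname{diag}(a,A'),\qquad\|A'\|<a,\qquad\|C\|<2,\qquad\|B\|^2<\frac{1-\gamma^2}{4(d+2)}.\tag{10}$$

### C.3 The Gap

Under zero input, and with $w_{-1}=x_0$,
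$$x_h^{(0)}=\sum_{j=0}^{\min\{h,d\}}b^j\big\langle s^{\otimes j},w^{(j)}_{h-1-j}\big\rangle.$$
Different times $h$ use disjoint noise variables, and $\|s^{\otimes j}\|=1$. These variables are therefore independent, with variances that do not depend on $s$. Thus all $\Sigma^{(i)}$ coincide, and
$$\mathbb E[v_hv_{h+d+1}]=a^{d+1}\mathbb E\zeta_h^2\ge\gamma^{d+1}/e.$$
We also have $G^{(0)}=0$, $X^{(0)}=0$ and $\big\|\sum_i\mu_iG^{(i)\top}G^{(i)}\big\|\le\epsilon^2/N$.

Fix $i\ge1$ and drop the superscript. Define a causal matrix $X'$ by $(X'\nu)_h=g(s_i)v_h$. Then $\|X'\|_F^2=\operatorname{tr}\Sigma\lesssim H$. By (2),
$$\epsilon\sum_{h=0}^{H-d-1}\mathbb E[v_hv_{h+d+1}]=\langle X',G^\top W\rangle=-\langle X',(I+G^\top G)X\rangle\le2\|X'\|_F\|X\|_F.$$
It follows that $\|X\|_F^2\gtrsim\epsilon^2\gamma^{2d}H$.

Now take $p$ independent copies of each system, all with the same $t$. This multiplies $\|X\|_F^2$ by $p$ and preserves the other bounds. The hypotheses of Lemma 10 then hold, for a small constant $c$, with
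$$\lambda=c\min\{N/\epsilon^2,\ p\epsilon^2\gamma^{2d}H\}.$$
The choice $\epsilon=\min\big\{(N/(p\gamma^{2d}H))^{1/4},\ c_3^{d+1}\big\}$ gives the bound of Theorem 7 with $c_4=(c_3\gamma)^2$. The number of states follows from $\sum_{j\le d}\dim\mathbb S_j=\binom{d+k-1}{d}$.

### C.4 Verification of the Assumptions

Consider any system satisfying (10). Both the norm and the spectral radius of $A$ equal $a<\gamma$, so the constant $\Phi(A)$ of Hu et al. equals $1$. Comparison with zero input gives $\|P\|\le4/(1-\gamma^2)$. Hence $\|K\|\le\gamma\|B\|\|P\|$ and
$$\|A-BK\|\le a+\frac\gamma{d+2}=\gamma.$$
This verifies our Assumption 2 and theirs.

Let $\Psi$ be the steady-state prediction covariance, and let $F=A\Psi C^\top(C\Psi C^\top+I)^{-1}$ be the predictor gain. With $\Xi$ as in Appendix B.1,
$$\Psi=(A-FC)\Psi(A-FC)^\top+I+FF^\top,\qquad I\preceq\Psi\preceq\Xi\preceq(1-\gamma^2)^{-1}I.$$
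Thus $\|\Psi^{-1/2}(A-FC)\Psi^{1/2}\|\le\gamma$. Both $\|F\|$ and the condition number of $\Psi^{1/2}$ are at most $(1-\gamma^2)^{-1/2}$. This is the strong stability required by their Assumption 3.

Their Assumption 1 further requires that $(A,B)$ and $(A,F)$ be controllable and that $(A,C)$ be observable. We obtain this by a perturbation.

First, controllability of $(A,A\Xi C^\top)$ implies that of $(A,F)$. Indeed,
$$\Xi-\Psi=\sum_{j\ge0}A^jF(C\Psi C^\top+I)F^\top(A^j)^\top.$$
A left eigenvector $q^*$ of $A$ with $q^*F=0$ therefore satisfies $q^*\Xi=q^*\Psi$. It follows that $q^*A\Xi C^\top=q^*A\Psi C^\top=0$, and the Hautus test gives the implication.

Second, consider the open convex set of triples $(A',B,C)$ defined by (10). Controllability of $(A,B)$, $(A^\top,C^\top)$ and $(A,A\Xi C^\top)$ means that three rational functions on this set do not vanish. None of them vanishes when $A'$ is diagonal with distinct nonzero entries and $B,C$ have no zero entries. The three conditions therefore hold on an open dense subset.

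The class is finite, so one arbitrarily small translation moves all the single-copy systems into this subset. Translation preserves Assumption 1, and taking $p$ copies preserves all the properties above. The hypotheses of Lemma 10 are strict inequalities between continuous quantities, so they still hold for a small enough translation. ∎

## D Proofs of the Main Results

**Proof of Proposition 1.** For $j\ge1$ we have $\omega_j\le\gamma^2(1+k/j)\omega_{j-1}$. Thus $\omega_j\le\gamma\omega_{j-1}$ once $j\ge k\gamma/(1-\gamma)$. This gives $j^\star\lesssim k$, $\sum_j\omega_j\lesssim k\omega$ and $\sum_jj^2\omega_j\lesssim k^3\omega$. Finally,
$$\sum_j\omega_j\le p\sum_j\gamma^{2j}\tbinom{j+k}{k}=p(1-\gamma^2)^{-k-1},$$
with equality when $m=n=\infty$. ∎

**Proof of Theorem 1.** Apply Theorem 6 with $d=\infty$. By (3) and Proposition 1,
$$D\lesssim\omega_0+k\sum_{j\ge1}j^2\omega_{j+1}\lesssim k^4\omega.\qquad∎$$

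**Proof of Theorem 2.** We apply Theorem 7 with a depth $d\le j^\star\lesssim k$. Since $N\le2^{d+k}$, the condition $H\ge e^{ck}$ with $c$ large ensures that $H\ge2d$ and that the first term in its minimum is the smaller one. Write $\bar m=\min\{m,n\}$ and $b_j=\binom{j+k}{k}$.

If $k=1$ or $\bar m<2p$, then $\omega\lesssim r$. Depth $0$ with $\max\{1,\lfloor r/2\rfloor\}$ copies fits the dimensions and gives a gap $\gtrsim\sqrt{rH}$.

Otherwise, let $d\le j^\star$ be the largest integer with $2pb_d\le\bar m$. The class of Theorem 7 then fits the dimensions, and
$$\frac N{b_d}=\frac{k(k-1)}{(d+k)(d+k-1)}\gtrsim1.$$
If $d=j^\star$, then $\gamma^{2d}pb_d\ge\omega$. If $d<j^\star$, then $2(k+1)pb_d\ge2pb_{d+1}>\bar m$, so $\gamma^{2d}pb_d\ge\omega/(2k+2)$. In both cases $\gamma^d\sqrt{pNH}\gtrsim\sqrt{\omega H/k}$. ∎

**Proof of Corollary 3.** For large $c$, Proposition 1 and $H\ge p^2e^{ck}$ give $k^5\omega+p\lesssim\sqrt H$ and $\log(2pH)\lesssim\log H$. The first term of Theorem 1 therefore dominates the other two up to a constant. Theorem 2 and Proposition 1 give the remaining inequalities. ∎

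**Proof of Theorem 4.** We begin with the lower bound. If $\log H<4$, Theorem 7 with $d=0$ suffices. Otherwise take $d=\lceil(\log H)/L\rceil\le\frac12\log H$. Then
$$N\ge\Big(\frac{k-1}d\Big)^d\ge\Big(\frac k{\log H}\Big)^d\ge H.$$
Theorem 7 gives a gap $\gtrsim\min\{\gamma,c_4\}^dH\gtrsim H^{1-c/L}$.

For the upper bound, suppose first that $\log H<16L$. Then $H^{1/L}\lesssim1$, and the zero policy suffices by (7). Otherwise take
$$d+1=\Big\lfloor\frac{\log H}{8L}\Big\rfloor\ge\max\Big\{2,\ \frac{\log H}{16L}\Big\}.$$
By (3) and $L\ge6$,
$$D\lesssim\tbinom{d+1+k}{k}\le\big(e(1+16Le^L)\big)^{d+1}\le e^{2L(d+1)}\le H^{1/4}.$$
Also $k=e^L\log H\le H^{1/16}\log H$, so $\beta\lesssim H^{1/4}$. Theorem 6 now gives a gap $\lesssim H^{3/4}+H\gamma^{2d}\lesssim H^{1-c'/L}$. ∎
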